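# From Case Analysis To Graph Colouring: Lower Bounds For Parallel Imperative Language Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang gave a matching logic proof system for the parallel imperative language PIMP, together with a verifier stated to be complete for it. The system has an interference-free parallel rule, a case rule, and no auxiliary variables. In this paper we show that the parallel rule is unsound as printed, and we repair it. We then determine the power of the repaired system on programs with two straight-line threads over integer variables, with quantifier-free pre- and postconditions on those variables.

The least number of cases in a derivation equals the chromatic number of a hypergraph on the initial states. Derivability is $\Sigma^0_2$-complete already for two atomic counter statements in parallel with linear specifications, where correctness is decidable. The verifier is incomplete for the repaired system, and no bound on the number of cases that is computable from the halting problem suffices. For derivable specifications with $N$ initial states, the worst-case number of cases is $\frac12\log N+\Theta(\log\log N)$ with two atomic statements, and exactly $N$ with three. Assertions in $\Delta^0_2$ always suffice, but Boolean combinations of recursively enumerable assertions do not. Finally, we apply the results to flushing a producer–consumer buffer.

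**Keywords:** Matching Logic, Interference Freedom, Case Analysis, Chromatic Number, Arithmetical Hierarchy

## 1 Introduction

The operational semantics of a parallel program interleaves the steps of its threads. A proof system reasons about these interleavings without listing them, and a verifier mechanizes the proof system. Some correct programs may be lost at each of the two stages.

Matching logic states assertions as patterns over the configurations of the semantics. Roşu, Ellison and Schulte [3] gave a proof system and a verifier for a sequential language. Wang [1] extended both to the parallel language PIMP, and later studied a variant with resources [2]. Two features of the system in [1] matter here:

- The rule M-PAR uses the interference test of Owicki and Gries [4], but there is no rule for auxiliary variables.
- The rule M-CASE splits a precondition in two, so one parallel composition can be given several unrelated proof outlines. The verifier has no such rule.

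The interference test is incomplete without auxiliary variables [4]. A single use of it computes a Cartesian abstraction [5], also called a split invariant [6]. The existence of such a proof is a satisfiability problem for Horn clauses [7], and so lies in $\Pi^0_1$. Precision is usually regained through auxiliary variables [4, 9] or assertions about several threads [8]. Splitting into cases is also a standard device in abstract interpretation [10]. As for the assertions themselves, recursively enumerable (r.e.) ones suffice for while programs [11]. Apt [12] showed that recursive ones suffice for parallel programs with recursive specifications when auxiliary variables are unrestricted, but not when they serve only as program counters. To our knowledge, the power of the case rule combined with the interference test has not been determined before.

In this paper we determine it for two straight-line threads over integer variables with quantifier-free specifications, after a necessary repair of M-PAR (Proposition 7). Let $\kappa$ be the least number of applications of M-PAR in a derivation. We prove the following.

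1. $\kappa$ is the chromatic number of a hypergraph of conflicts between initial states (Theorem 9).
2. With two atomic statements and $N$ initial states, the largest finite $\kappa$ is $\frac12\log N+\Theta(\log\log N)$ (Theorem 10). With three statements, every r.e. hypergraph whose edges are finite and have at least two vertices occurs, and $\kappa$ can be $N$ (Theorem 11).
3. $\Delta^0_2$ assertions always suffice. Some specification with $\kappa=2$ has no derivation whose assertions are all Boolean combinations of r.e. sets (Theorem 13).
4. The verifier succeeds only if $\kappa=1$ (Proposition 14), while derivability is $\Sigma^0_2$-complete (Theorem 15).

Partial correctness of arbitrary PIMP programs against quantifier-free specifications is only $\Pi^0_1$. So whether two statements have a proof is a harder question than whether an arbitrary program is correct. Figure 1 summarizes the relationships. Logarithms are to base 2.

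| Class | Status on the counter pairs of Definition 1 |
|---|---|
| Accepted by the verifier | contained in $\kappa=1$ |
| $\kappa\le k$, for fixed $k\ge1$ | $\Pi^0_1$-complete, strictly increasing in $k$ |
| Derivable ($\kappa<\infty$) | $\Sigma^0_2$-complete |
| Valid in the operational semantics | decidable, strictly contains the derivable pairs |

*Figure 1. The verifier, the repaired proof system and the semantics.*

Our combinatorial tools are classical: shift graphs [13], arc colourings [14], and the colouring of recursive graphs [15, 16]. In particular, finiteness of the chromatic number of a recursive graph is known to be $\Sigma^0_2$-complete [16]. Our contribution is to show that these phenomena occur in the proofs of programs with two or three statements.

The paper is organized as follows. Section 2 presents the semantics and defines conflicts. Section 3 studies the proof system, and Section 4 the verifier. Section 5 gives an example, and Section 6 concludes.

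## 2 Operational semantics of straight-line PIMP

A PIMP configuration $\langle c\rangle_k\langle\rho\rangle_{env}\langle m\rangle_{mem}$ holds a computation, an environment and a memory. An assignment takes one step. The statement `await g then cc` blocks while $g$ is false, and otherwise runs its loop-free body in one step. The threads of $c_1\parallel c_2$ are interleaved. We consider the program's own steps, labelled $P$ in [1].

Our programs leave the memory empty. A *state* is therefore a vector in $S=\mathbb Z^d$, giving the values of the $d$ program variables.

**Definition 1.** An *atomic statement* is an assignment or an `await` that uses no arrays and only the operations $+,-,*$. We identify it with the partial function on $S$ that it computes. A *pair* $\{A\}\,c\,\{B\}$ consists of a program
$$c=(a_1;\dots;a_m)\parallel(b_1;\dots;b_n),\qquad m,n\ge1,$$
with atomic $a_i,b_j$, and sets $A,B\subseteq S$ given by quantifier-free formulas. It is *valid* if every terminating execution from $A$ ends in $B$.

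A *counter statement* is `await true then cc`, where `cc` is built by sequencing and conditionals from `skip`, `x:=n`, `x:=y`, `x:=x+1` and `x:=x-1`, with tests `x=n` for numerals `n`. A *counter pair* has only counter statements, and its sets $A,B$ are given by linear formulas.

Validity of a counter pair is decidable. There are finitely many interleavings, and each is expressible in Presburger arithmetic.

Every partial computable function is computed by a counter machine that can be found effectively and that clears its work registers before halting [19]. If a variable holds the instruction label, one step of the machine is a counter statement. We write $\ell(n_1,\dots,n_t)$ for the state with label $\ell$, first registers $n_1,\dots,n_t$, and all other registers zero. A *running state* has a non-halting label of the machine.

**Definition 2.** A *located state* $(i,j,s)$ records that the threads have executed $i$ and $j$ statements and that the state is $s$. For $C\subseteq S$, let $\mathrm{Cl}(C)$ be the least set that contains $(0,0,s)$ for every $s\in C$ and is closed under two rules.

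- **STEP.** From $(i-1,j,s)$ infer $(i,j,a_i(s))$, and from $(i,j-1,s)$ infer $(i,j,b_j(s))$, when these are defined.
- **MIX.** From $(i,j,s)$ and $(i',j',s)$ infer $(i,j',s)$.

Put $\mathrm{Fin}(C)=\{s:(m,n,s)\in\mathrm{Cl}(C)\}$. The set $C$ is *safe* if $\mathrm{Fin}(C)\subseteq B$. A *conflict* is a finite unsafe subset of $A$. Let $\chi$ be the least $k\ge1$ such that $A$ is a union of $k$ safe sets, or $\infty$ if there is none.

Every inference uses finitely many initial states. Hence a subset of $A$ is safe exactly when it contains no conflict, and $\chi$ is the chromatic number of the hypergraph of conflicts. The conflicts can be enumerated effectively from the pair. STEP alone gives the operational semantics, so a pair is valid if all singletons in $A$ are safe.

For example, consider
$$\{x=0\lor x=1\}\quad x:=x+1\parallel x:=x+2\quad\{x=3\lor x=4\}.\tag{1}$$
From one initial value, STEP produces four located states with different values of $x$, so MIX adds nothing. From both values it produces $(1,0,2)$ and $(0,1,2)$, and MIX gives $(1,1,2)$. Thus $\chi=2$.

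**Definition 3.** An *outline for $C$* consists of sets $P_0,\dots,P_m,Q_0,\dots,Q_n\subseteq S$ such that, for all meaningful indices:

- (O1) $C\subseteq P_0\cap Q_0$;
- (O2) $a_i(P_{i-1})\subseteq P_i$ and $b_j(Q_{j-1})\subseteq Q_j$;
- (O3) $a_i(P_{i-1}\cap Q_j)\subseteq Q_j$ and $b_j(P_i\cap Q_{j-1})\subseteq P_i$.

Condition (O3) is interference freedom as defined in [1]. The next proposition is the Cartesian characterization of [5, 6] in our notation.

**Proposition 4.** *For every outline for $C$, if $(i,j,s)\in\mathrm{Cl}(C)$ then $s\in P_i\cap Q_j$. The two projections of $\mathrm{Cl}(C)$ form an outline with $P_m\cap Q_n=\mathrm{Fin}(C)$.*

*Proof.* The set $\{(i,j,s):s\in P_i\cap Q_j\}$ contains the initial located states by (O1). It is closed under STEP by (O2) and (O3), and it is clearly closed under MIX. This proves the first claim.

For the second, let $P_i=\{s:\exists j\ (i,j,s)\in\mathrm{Cl}(C)\}$ and define $Q_j$ symmetrically. By MIX, $s\in P_i\cap Q_j$ if and only if $(i,j,s)\in\mathrm{Cl}(C)$. Now (O1) is immediate, and (O2) and (O3) follow from STEP. ∎

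**Lemma 5.** *Let $c=a\parallel b$.*

1. *If $(0,0,u),(0,0,v)\in\mathrm{Cl}(C)$ and $a(u)=b(v)=w$, then $(i,j,w)\in\mathrm{Cl}(C)$ for all $i,j\in\{0,1\}$.*
2. *If $C\subseteq K$ and $a(K)\cap b(K)\subseteq K$, then the following sets form an outline for $C$, with $P_0\cap Q_0=K$:*
$$P_0=K\cup b(K),\qquad Q_0=K\cup a(K),\qquad P_1=Q_1=a(P_0)\cup b(Q_0).$$
*In particular, every state in $\mathrm{Fin}(C)$ is reached from $K$ by at most two applications of $a$ or $b$.*

*Proof.* For part 1, STEP gives $(1,0,w)$ and $(0,1,w)$, and MIX gives the other two.

For part 2, the hypothesis gives $P_0\cap Q_0=K$, and (O1) and (O2) are clear. Also $a(P_0\cap Q_0)=a(K)\subseteq Q_0$ and $a(P_0\cap Q_1)\subseteq a(P_0)\subseteq Q_1$. The conditions for $b$ are symmetric. The last claim follows from Proposition 4. ∎

**Lemma 6** (Erdős and Hajnal [13]). *Let $n\le\infty$. The pairs of integers $(p,q)$ with $0\le p<q<n$ can be coloured with $k$ colours, so that $(p,q)$ and $(q,r)$ always differ, if and only if $n\le2^k$.*

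*Proof.* Let $T(q)$ be the set of colours of the pairs $(q,r)$. For $p<q$, the colour of $(p,q)$ lies in $T(p)\setminus T(q)$. So the sets $T(q)$ are distinct and $n\le2^k$.

Conversely, colour $(p,q)$ by the highest binary position at which $p$ and $q$ differ. There $q$ has digit 1. If $(q,r)$ had the same colour, that digit would be 0. ∎

## 3 Case analysis in matching logic for PIMP

A pattern is a formula $\exists X(o=t\land\varphi)$, where $t$ is a configuration term and $\varphi$ is a first-order constraint. We read $\{A\}\,c\,\{B\}$ as the correctness pair $\Gamma_{c,A}\Downarrow\Gamma_{\cdot,B}$, where
$$\Gamma_{c,A}=\exists x_1\dots x_d\,\big(o=\langle c\rangle_k\langle \mathrm x_1\mapsto x_1,\dots,\mathrm x_d\mapsto x_d\rangle_{env}\langle\cdot\rangle_{mem}\land\varphi_A\big)\tag{2}$$
and $\varphi_A$ defines $A$. The values of the variables are existentially bound, as in the example of [1].

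Besides the usual sequential rules and M-AWAIT, the system [1, Figure 3] has the rules M-CONS and M-CASE:
$$\frac{\models\Gamma\Rightarrow\Gamma_1\quad\Gamma_1\Downarrow\Gamma_1'\quad\models\Gamma_1'\Rightarrow\Gamma'}{\Gamma\Downarrow\Gamma'}\qquad\qquad\frac{\models\Gamma\Rightarrow\Gamma_1\lor\Gamma_2\quad\Gamma_1\Downarrow\Gamma'\quad\Gamma_2\Downarrow\Gamma'}{\Gamma\Downarrow\Gamma'}$$
It also has M-PAR, which requires the outlines of its premises to be interference-free:
$$\frac{\exists X_1(o=\langle c_i\rangle_k\,\sigma\land\varphi_i)\Downarrow\exists X_2(o=\langle\cdot\rangle_k\,\sigma'\land\varphi_i')\qquad(i=1,2)}{\exists X_1(o=\langle c_1\parallel c_2\rangle_k\,\sigma\land\varphi_1\land\varphi_2)\Downarrow\exists X_2(o=\langle\cdot\rangle_k\,\sigma'\land\varphi_1'\land\varphi_2')}$$
Here $\sigma,\sigma'$ abbreviate the environment and memory cells.

**Proposition 7.** *M-PAR is unsound as printed.*

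*Proof.* Let $c_1=c_2=\mathit{skip}$, and let $\sigma=\sigma'$ consist of the environment $\mathrm x\mapsto x$ and the empty memory. Take $X_1=\{x\}$, $X_2=\{x,z\}$ and $\varphi_1=\varphi_2=\mathit{true}$. Let $\varphi_1'$ be $z=0$ and $\varphi_2'$ be $z=1$.

Both premises follow from M-SKIP and M-CONS. There is no assignment or `await`, so the outlines are interference-free. The conclusion has an unsatisfiable postcondition, although the program terminates. ∎

The soundness proof in [1] assumes that the two postconditions have a common witness. We enforce this with a condition similar to precision in concurrent separation logic [21].

**Definition 8.** The *repaired system* allows M-PAR only when the configuration determines the values of the variables in $X_2$. As in [1], constraints are arbitrary first-order formulas and $\models$ means truth in the standard model. Computations are syntax trees and derivations are finite trees. Let $\kappa$ be the least $k\ge1$ such that the pair has a derivation with at most $k$ applications of M-PAR, or $\infty$ if it has no derivation.

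The postcondition of M-PAR now describes exactly the intersection of those of its premises. Patterns of the form (2) meet the condition, and any further quantifiers can go inside the constraint. From now on, derivability refers to the repaired system.

We use the low basis theorem [18]: every infinite computable subtree of $\{1,\dots,k\}^{<\omega}$ has an infinite path $f$ such that every set r.e. in $f$ is $\Delta^0_2$.

**Theorem 9.** *For every pair, $\kappa=\chi$. In particular, derivable pairs are valid. If $\kappa$ is finite, it is attained by a derivation whose assertions all define $\Delta^0_2$ sets, and r.e. sets if $\kappa=1$.*

*Proof.* **($\chi\le\kappa$)** Take a derivation, and fix values for any free logical variables in it. Move upwards from the root through M-CONS and M-CASE, stopping at nodes concluded by other rules. Call these nodes $\Gamma_l\Downarrow\Gamma_l'$.

Let $C_l$ be the set of $s\in S$ such that the configuration with computation $c$ and state $s$ matches $\Gamma_l$. The premises of the two rules show that the $C_l$ cover $A$, and that every $\Gamma_l'$ implies $\Gamma_{\cdot,B}$. If $C_l\ne\emptyset$, the computation in $\Gamma_l$ is $c$, so the node is concluded by M-PAR.

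At such a node, let $P_{i-1}$ be the set of states satisfying the precondition of $a_i$ in the first thread's proof. Let $P_m$ be given by that thread's postcondition, and define the $Q_j$ likewise. Conditions (O1) and (O2) hold for $C_l$ because the sequential rules are sound, and (O3) is the side condition of M-PAR. If M-CASE inside a thread gives a statement several preconditions, each subject to the interference test, take their union. This preserves (O1)–(O3).

By the repair, $P_m\cap Q_n\subseteq B$. So $C_l$ is safe by Proposition 4. Thus $A$ is covered by safe sets, one for each application of M-PAR that we reached.

**($\kappa\le\chi$)** List $S$ effectively as $s_0,s_1,\dots$. View a string in $\{1,\dots,k\}^t$ as a colouring of $s_0,\dots,s_{t-1}$. Put it in $\mathcal T_k$ unless some conflict that is contained in these states, and is enumerated within $t$ steps, is monochromatic. Then $\mathcal T_k$ is a computable tree. Its infinite paths are the colourings with no monochromatic conflict. By König's lemma,
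$$\chi\le k\iff\mathcal T_k\text{ is infinite}.\tag{3}$$

Let $k=\chi<\infty$, and choose a path $f$ by the low basis theorem. The sets $C_l=\{s\in A:f(s)=l\}$ are safe. The projections of $\mathrm{Cl}(C_l)$ are r.e. in $f$. Hence they are $\Delta^0_2$, and therefore first-order definable over the integers. Write them as patterns of the form (2).

By induction on a loop-free body, the sequential rules derive the correctness pair from any definable set to its image under that body. With M-AWAIT, M-CONS and M-SEQ, condition (O2) then gives proofs of both threads. They are interference-free by (O3). One application of M-PAR, followed by M-CONS, derives $\Gamma_{c,C_l}\Downarrow\Gamma_{\cdot,B}$. Finally, $k-1$ applications of M-CASE combine the $k$ derivations.

Every assertion used is r.e. in $f$. When $k=1$, the path $f$ is constant. ∎

A derivable pair with $N$ initial states has $\kappa\le N$, since its singletons are safe. With only two statements, far fewer cases suffice.

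**Theorem 10.** *Among derivable pairs $\{A\}\,a\parallel b\,\{B\}$ with $a,b$ atomic and $|A|\le N$, the largest value of $\kappa$ is $\frac12\log N+\Theta(\log\log N)$.*

*Proof.* The lower bound is Proposition 17(4). For the upper bound, we first describe the closure of a single state $u\in A$.

Put $u_0=u$. Define $u_{t+1}=a(u_t)$ for as long as $a(u_t)$ and $b(u_t)$ are both defined and equal. Let $K_u=\{u_0,u_1,\dots\}$. If the sequence stops at $u_r$, put $\alpha(u)=a(u_r)$ and $\beta(u)=b(u_r)$, where these exist. They cannot be equal. Omitting undefined entries, put
$$D(u)=\{\alpha(u),\ \beta(u),\ b(\alpha(u)),\ a(\beta(u))\}.$$
We have $a(K_u)\subseteq K_u\cup\{\alpha(u)\}$ and $b(K_u)\subseteq K_u\cup\{\beta(u)\}$. So Lemma 5(2) applies to $K_u$.

Write $R_u(s)=\{(i,j):(i,j,s)\in\mathrm{Cl}(\{u\})\}$. Lemma 5 and Proposition 4 give the following facts.

- $R_u(u_t)=\{0,1\}^2$ for $t\ge1$.
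- $R_u(s)=\emptyset$ for $s\notin K_u\cup D(u)$.
- If $s\notin K_u$, then $(0,0)\notin R_u(s)$. Moreover, $(1,0)\in R_u(s)$ requires $s=\alpha(u)$, and $(0,1)\in R_u(s)$ requires $s=\beta(u)$.

Call $C\subseteq A$ *separated* if, for all distinct $u,v\in C$, we have $v\notin D(u)$ and we do not have $\alpha(u)=\beta(v)$. We claim that $R(s)=\bigcup_{u\in C}R_u(s)$ is then closed under MIX for every $s$.

**Case 1:** $s=u_t$ for some $u\in C$ and $t\ge1$. Then $R(s)=\{0,1\}^2$.

**Case 2:** Case 1 fails and $s=v\in C$. For $u\in C\setminus\{v\}$ we have $s\notin K_u\cup D(u)$. So $R(s)=R_v(s)$, which is closed.

**Case 3:** $s$ lies in no $K_u$ with $u\in C$. Then $R(s)$ omits $(0,0)$ and at least one of $(1,0)$ and $(0,1)$. Every such set is closed.

It follows that $\mathrm{Cl}(C)=\bigcup_{u\in C}\mathrm{Cl}(\{u\})$. All singletons are safe, so every separated set is safe.

It remains to partition $A$ into few separated sets. We refine the colouring of arcs by set differences [14]. Form a graph with an edge $\{\alpha(u),\beta(u)\}$ for each $u\in A$, using fresh vertices for undefined values. It has no loops and at most $N$ edges. An optimal colouring $g$ of it has an edge between any two colour classes, so it uses $h\le1+\sqrt{2N}$ colours.

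For even $k$, greedily choose sets $T_1,\dots,T_h\subseteq\{1,\dots,k\}$ of size $k/2$ with $|T_i\setminus T_j|\ge9$ for $i\ne j$. Each choice excludes at most $\sum_{t\le8}\binom{k/2}{t}^2\le k^{16}$ sets. So the choice succeeds if $2^k/(k+1)\ge hk^{16}$, which holds for some $k=\frac12\log N+O(\log\log N)$.

Give $u$ the list of colours
$$L(u)=T_{g(\alpha(u))}\setminus T_{g(\beta(u))}.$$
Every list has at least nine colours, and $\alpha(u)=\beta(v)$ implies $L(u)\cap L(v)=\emptyset$.

Now join distinct $u,v\in A$ whenever $v\in D(u)$. Since $|D(u)|\le4$, every nonempty subgraph of this graph has a vertex of degree at most eight. It can therefore be coloured greedily from the lists. The resulting $k$ colour classes are separated, and Theorem 9 gives $\kappa\le k$. ∎

With one more statement, conflicts can have any r.e. structure.

**Theorem 11.** *Let $\mathcal H$ be an r.e. family of finite subsets of $\mathbb N$, each with at least two elements. One can effectively construct a valid counter pair*
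$$\{A\}\ \ a\parallel(b_0;b)\ \ \{B\},\qquad A=\{\mathsf{gen}(v,0):v\in\mathbb N\},$$
*such that $\{\mathsf{gen}(v,0):v\in V\}$ is safe if and only if $V$ contains no member of $\mathcal H$. Hence $\kappa$ is the chromatic number of $\mathcal H$. Moreover, one fixed program has, for every $N\ge1$, a pair with $N$ initial states and $\kappa=N$.*

*Proof.* Let $E_t$ be the set of positions of the ones in the binary expansion of $t$. For a given $t\ge1$, write $E_t=\{v_0<\dots<v_r\}$. Choose a counter machine that, started in $\mathsf{start}(v,t)$, halts exactly when $E_t\in\mathcal H$ and $v\in E_t$. It halts in $\mathsf{acc}(t,r)$ if $v=v_r$, and in $\mathsf{side}(t,j)$ if $v=v_j$ with $j<r$.

Figure 2 defines $a$ and $b$, using four new labels $\mathsf{gen}$, $\mathsf{sink}$, $\mathsf{wait}$ and $\mathsf{bad}$. The statement $b_0$ sends $\mathsf{gen}(v,t)$ to $\mathsf{start}(v,t)$ when $t\ne0$, and fixes $\mathsf{gen}(v,0)$ and all states with other labels. These are counter statements. The postcondition $B$ says that the label is not $\mathsf{bad}$.

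| State | Effect of $a$ | Effect of $b$ |
|---|---|---|
| $\mathsf{gen}(v,t)$ | $\mathsf{gen}(v,t+1)$ | $\mathsf{gen}(v,t+1)$ |
| running state | one machine step | one machine step |
| $\mathsf{acc}(t,j)$, $j\ge1$ | $\mathsf{acc}(t,j-1)$ | $\mathsf{sink}$ |
| $\mathsf{side}(t,j)$ | $\mathsf{sink}$ | $\mathsf{acc}(t,j)$ |
| $\mathsf{acc}(t,0)$ | $\mathsf{wait}$ | $\mathsf{wait}$ |
| $\mathsf{wait}$ or $\mathsf{bad}$ | $\mathsf{bad}$ | $\mathsf{bad}$ |
| $\mathsf{sink}$ | $\mathsf{sink}$ | $\mathsf{sink}$ |

*Figure 2. Statements realizing a hypergraph.*

Let $C=\{\mathsf{gen}(v,0):v\in V\}$ and $G=\{\mathsf{gen}(v,t):v\in V,\ t\ge0\}$.

**Case 1:** $V$ contains some $E_t\in\mathcal H$. We first show that $(0,0,g)$ and $(0,1,g)$ lie in $\mathrm{Cl}(C)$ for every $g\in G$. This holds on $C$, because $b_0$ fixes $C$ pointwise. Suppose it holds for $g$, and let $g'=a(g)=b(g)$. STEP gives $(1,0,g')$, $(1,1,g')$ and $(0,2,g')$. MIX then gives $(0,0,g')$ and $(0,1,g')$.

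Call $s$ *live* if $(0,1,s)\in\mathrm{Cl}(C)$. Applying $b_0$ to $(0,0,\mathsf{gen}(v,t))$ shows that $\mathsf{start}(v,t)$ is live for every $v\in E_t$. If $u,u'$ are live and $a(u)=b(u')=w$, then STEP gives $(1,1,w)$ and $(0,2,w)$. By MIX, $w$ is live and lies in $\mathrm{Fin}(C)$.

Apply this along the machine's runs. It shows that $\mathsf{acc}(t,r)$ and all $\mathsf{side}(t,j)$ with $j<r$ are live. Since $a(\mathsf{acc}(t,j+1))=b(\mathsf{side}(t,j))=\mathsf{acc}(t,j)$, downward induction makes $\mathsf{acc}(t,0)$ live. Then $\mathsf{wait}$ is live and $\mathsf{bad}\in\mathrm{Fin}(C)$. So $C$ is unsafe.

**Case 2:** $V$ contains no member of $\mathcal H$. Let $K$ consist of:

- the set $G$ and the state $\mathsf{sink}$;
- all states on the machine's runs from $\mathsf{start}(v,t)$, for $v\in V$ and $t\ge1$;
- all $\mathsf{acc}(t,j)$ with $E_t\in\mathcal H$, $0\le j\le r$ and $v_j,\dots,v_r\in V$.

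No state $\mathsf{acc}(t,0)$ lies in $K$. Hence two applications of $a$ or $b$ cannot lead from $K$ out of $B$.

An element of $a(K)\setminus K$ has the form $\mathsf{acc}(t,j)$ with $v_{j+1},\dots,v_r\in V$. An element of $b(K)\setminus K$ has the form $\mathsf{acc}(t,j)$ with $v_j\in V$. A common element would belong to $K$, so $a(K)\cap b(K)\subseteq K$. Put
$$P_0=K\cup b(K),\quad P_1=B,\qquad Q_0=G,\quad Q_1=K\cup a(K),\quad Q_2=B.$$
Then $C\subseteq G\subseteq K=P_0\cap Q_1$. Conditions (O2) and (O3) follow from the inclusions
$$a(P_0)\cup b(Q_1)\subseteq B,\qquad a(G)\subseteq G,\qquad b_0(G)\subseteq K\subseteq B,\qquad a(K)\subseteq Q_1,\qquad b(K)\subseteq P_0.$$
By Proposition 4, $C$ is safe.

All singletons fall under Case 2, so the pair is valid. Theorem 9 identifies $\kappa$. For the last assertion, let $\mathcal H$ consist of all two-element sets, and add $v<N$ to the precondition. ∎

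The next lemma is in the spirit of Bean's recursive graphs [15] and Jockusch's work on Boolean combinations of r.e. sets [17]. We prove the form that we need.

**Lemma 12.** *There is a forest on $\mathbb N$, with an r.e. set of edges, whose vertices cannot be covered by finitely many independent sets that are Boolean combinations of r.e. sets.*

*Proof.* Let $\phi_e$ enumerate the binary partial computable functions. For each triple $(e,k,r)$ with $k\ge1$, reserve a separate block of $k2^{r+1}$ vertices. Run the following process on every block, dovetailing the computations.

Initially $t=0$ and every vertex is a *leader* of rank 0. In each round:

1. Evaluate $\phi_e(\cdot,t)$ on the block. Find two leaders $u,v$ of equal rank and equal value, and stop if there are none.
2. Enumerate the edge $uv$, and search for $t'>t$ with $\phi_e(u,t')\ne\phi_e(v,t')$.
3. Choose one of $u,v$ whose value at $t'$ differs from its value at $t$, and raise its rank by one. The other ceases to be a leader. Set $t=t'$.

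At the start of each round, every component has one leader. Every new edge therefore joins different components, and the graph is a forest.

Suppose $k$ independent sets cover $\mathbb N$, and are Boolean combinations of $r$ r.e. sets in total. Replace those r.e. sets by their stage-$t$ approximations. Let $g(v,t)$ be the index of the first resulting combination that contains $v$, or 1 if there is none. Then $g=\phi_e$ for some $e$. Each sequence $g(v,\cdot)$ changes at most $r$ times, and the limit is a proper $k$-colouring.

On the block $(e,k,r)$, every search therefore succeeds. A leader of rank $j$ has changed value at least $j$ times, so all ranks are at most $r$. Each round removes a leader, so the process stops. It then has at most $k$ leaders of each rank, and the sum of $2^{\text{rank}}$ over the leaders is at most $k(2^{r+1}-1)$. But this sum starts at $k2^{r+1}$ and no round changes it, a contradiction. ∎

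**Theorem 13.** *There is a counter pair with three statements and $\kappa=2$ such that, in every derivation, the precondition of some application of M-PAR is not a Boolean combination of r.e. sets.*

*Proof.* Apply Theorem 11 to the forest of Lemma 12. The forest has an edge, so $\kappa=2$. The first half of the proof of Theorem 9 extracts from any derivation finitely many M-PAR preconditions $C_l$ that are safe and cover $A$. The sets $\{v:\mathsf{gen}(v,0)\in C_l\}$ are then independent and cover $\mathbb N$. By Lemma 12, they cannot all be Boolean combinations of r.e. sets. ∎

So the $\Delta^0_2$ bound of Theorem 9 cannot be lowered to any finite level of the difference hierarchy, however many cases are allowed.

## 4 Limits of the matching logic verifier for PIMP

The verifier of [1] symbolically executes a program annotated with assertions. V-ASSERT replaces the current assertion by one that it implies. V-PAR checks the two threads and continues from the intersection of their results. As in the proof of the verifier's soundness in [1], we read the side condition of V-PAR as that of M-PAR for these two thread proofs. We apply the repair of Definition 8 to it as well.

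**Proposition 14.** *If the verifier accepts some annotation of a pair, then $\kappa=1$. Hence it is incomplete for the repaired system.*

*Proof.* We may assume $A\ne\emptyset$. Before the parallel composition is reached, only V-ASSERT applies, so the current assertion always contains $A$. Then V-PAR is applied once. Its side condition supplies one outline for $A$. The remaining assertions check that $P_m\cap Q_n\subseteq B$. Thus $A$ is safe by Proposition 4, and $\kappa=1$ by Theorem 9.

Pair (1) has $\kappa=2$. It is derivable, but no annotation of it is accepted. ∎

The completeness proof in [1] has no case for M-CASE. One might hope to close this gap by computing a sufficient number of cases from the input. The next theorem rules this out. Let $W_e$ be the $e$-th r.e. set. We use the standard facts [20] that $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and that $\{e:|W_e|\le n\}$ is $\Pi^0_1$-complete for each fixed $n$.

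**Theorem 15.** *For the pairs of Definition 1, derivability is $\Sigma^0_2$-complete. For each fixed $k\ge1$, the property $\kappa\le k$ is $\Pi^0_1$-complete. Both lower bounds hold for valid counter pairs with just two statements, in which every single initial state is safe.*

*Proof.* By Theorem 9 and (3), $\kappa\le k$ says that every level of $\mathcal T_k$ is nonempty. This is $\Pi^0_1$, uniformly in the pair and in $k$. Quantifying over $k$ puts derivability in $\Sigma^0_2$.

For hardness, fix $e$. Choose a counter machine that, started in $\mathsf{start}(p,q)$, halts exactly when $|W_e|>q$, and then halts in $\mathsf{arc}(p,q)$. Define counter statements $a,b$ by Figure 3, using new labels $\mathsf{node}$, $\mathsf{wait}$ and $\mathsf{bad}$.

| State | Effect of $a$ | Effect of $b$ |
|---|---|---|
| running state | one machine step | one machine step |
| $\mathsf{arc}(p,q)$ | $\mathsf{node}(q)$ | $\mathsf{node}(p)$ |
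| $\mathsf{node}(p)$ | $\mathsf{wait}$ | $\mathsf{wait}$ |
| $\mathsf{wait}$ or $\mathsf{bad}$ | $\mathsf{bad}$ | $\mathsf{bad}$ |

*Figure 3. Statements realizing a shift graph.*

The program is $a\parallel b$. Let $A=\{\mathsf{start}(p,q):0\le p<q\}$, and let $B$ say that the label is not $\mathsf{bad}$. Take $C\subseteq A$.

**Case 1:** $C$ contains $\mathsf{start}(p,q)$ and $\mathsf{start}(q,r)$ for some $r<|W_e|$. Both runs halt. Applying Lemma 5(1) along them puts $(0,0,\mathsf{arc}(p,q))$ and $(0,0,\mathsf{arc}(q,r))$ in $\mathrm{Cl}(C)$. Now
$$a(\mathsf{arc}(p,q))=\mathsf{node}(q)=b(\mathsf{arc}(q,r)).$$
Three more applications of Lemma 5(1) reach $\mathsf{node}(q)$, then $\mathsf{wait}$, then $\mathsf{bad}$. So $\mathsf{bad}\in\mathrm{Fin}(C)$ and $C$ is unsafe.

**Case 2:** $C$ contains no such two states. Let $K$ consist of all states on the machine's runs from $C$. An element of $a(K)\cap b(K)$ outside $K$ would be some $\mathsf{node}(q)$ with $\mathsf{arc}(p,q),\mathsf{arc}(q,r)\in K$, which is excluded. Reaching $\mathsf{bad}$ from $K$ takes at least three applications of $a$ or $b$. So $C$ is safe by Lemma 5(2).

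In particular, all singletons are safe and the pair is valid. States $\mathsf{start}(p,q)$ with $q\ge|W_e|$ can receive any colour. For the other states, Lemma 6 and Theorem 9 give
$$\kappa\le k\iff|W_e|\le2^k\qquad(k\ge1).$$
Thus the pair is derivable exactly when $W_e$ is finite. The construction is effective in $e$, which proves both lower bounds. ∎

**Corollary 16.**

1. *No total function computable with a halting oracle bounds $\kappa$ on all derivable two-statement counter pairs.*
2. *No verifier whose acceptance is decidable with a halting oracle accepts exactly the derivable two-statement counter pairs.*

*Proof.* Given a bound as in part 1, a halting oracle could compute it and then decide whether $\kappa$ is at most that value. So in both parts derivability would be $\Delta^0_2$, contradicting Theorem 15. ∎

Part 2 covers every verifier that computes a finite set of Horn clauses with decidable constraints and accepts when they are satisfiable, since this condition is $\Pi^0_1$. It does not exclude verifiers that accept more than the proof system derives.

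## 5 Application Example

Consider the buffer of the producer–consumer example in [1]. The counters `in` and `out` record how many items have been added and removed. Suppose both processes flush the buffer and then report completion. The consumer skips the unread items, and the producer retracts them (Figure 4).

```
consumer:  await true then (out := in; done := done + 1)
   ||
producer:  await true then (in := out; done := done + 1)
```

*Figure 4. Flushing a buffer.*

The postcondition is $\mathrm{in}=\mathrm{out}\land\mathrm{done}=2$. Both executions establish it from any state with $\mathrm{done}=0$.

**Proposition 17.** *Conjoin $\mathrm{done}=0$ to each precondition below.*

1. *For $0\le\mathrm{out}<\mathrm{in}<n$, with $n\ge2$, we have $\kappa=\lceil\log n\rceil$.*
2. *For $0\le\mathrm{out}<\mathrm{in}$, there is no derivation.*
3. *For a buffer of capacity $L\ge1$, that is, $0\le\mathrm{out}<\mathrm{in}\le\mathrm{out}+L$, we have $\lceil\log(L+1)\rceil\le\kappa\le\lceil\log L\rceil+2$.*
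4. *For distinct values $\mathrm{out},\mathrm{in}\in\{0,\dots,\lfloor\sqrt N\rfloor-1\}$, there are at most $N$ initial states, and $\frac12\log N+\frac12\log\log N-O(1)\le\kappa<\infty$.*

*Proof.* Write states as $(\mathrm{out},\mathrm{in},\mathrm{done})$. The consumer sends $(p,q,t)$ to $(q,q,t+1)$, and the producer sends it to $(p,p,t+1)$. Let $C$ be a set of states with $\mathrm{done}=0$.

If $C$ contains $(p,q,0)$ and $(q,r,0)$, then Lemma 5(1) puts $(q,q,1)$ in $\mathrm{Fin}(C)$, so $C$ is unsafe.

Otherwise, consider the located states obtained by STEP alone. They satisfy $\mathrm{done}=i+j$. Two different ones with the same state would have to be $(1,0,s)$ and $(0,1,s)$, which is excluded. So MIX adds nothing and $C$ is safe.

Parts 1 and 2 now follow from Lemma 6 and Theorem 9. The lower bound in part 3 follows from part 1 with $n=L+1$.

For the upper bound in part 3, put $h=\lceil\log L\rceil$ and cut $\mathbb N$ into consecutive blocks of length $2^h$. If $p,q$ lie in one block, colour $(p,q)$ by their highest differing binary position. Otherwise they lie in adjacent blocks, and we use one of two new colours according to the parity of the block of $p$. Then $(p,q)$ and $(q,r)$ always have different colours.

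In part 4 all singletons are safe, so $\kappa$ is finite. Put $n=\lfloor\sqrt N\rfloor$ and take a colouring with $k=\kappa$ colours. Define $T(p)$ as in Lemma 6. Now $T(p)\not\subseteq T(q)$ for all $p\ne q$, so these sets form an antichain. Sperner's theorem says that an antichain of subsets of a $k$-set has at most $\binom{k}{\lfloor k/2\rfloor}$ members. Hence $n\le2^k/\sqrt k$, and $k\ge\log n+\frac12\log\log n$. ∎

The pair in part 2 shows what the system lacks. If the initial values $p<q$ are left as free logical variables, one outline with parameters $p,q$ proves it. So a rule that existentially binds free variables of the precondition is not admissible in the repaired system.

One auxiliary bit, recording whether the consumer has run, also gives a single outline. The bit distinguishes $(1,0,s)$ from $(0,1,s)$, which no finite number of cases can do.

## 6 Conclusion and Future Work

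After the repair of its parallel rule, matching logic for PIMP derives a straight-line pair exactly when the conflict hypergraph has a finite colouring. This makes derivability $\Sigma^0_2$-complete, even where validity is decidable. The verifier of [1] is confined to one colour, and no number of colours computable from the halting problem is enough. We also determined the worst-case number of cases for two and for three statements, and the complexity of the assertions required.

The lower bounds apply to the whole repaired system, since our programs are PIMP programs. The upper bounds are proved only for the pairs of Definition 1. Extending them to loops, arrays and nested parallel composition is future work. We also do not know whether derivability remains $\Sigma^0_2$-complete when every statement is an unconditional affine assignment and the specification is linear.
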